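\documentclass[11pt]{article}
\usepackage[a4paper, total={5.8in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\NP}{$\mathcal{NP}$}

\begin{document}

\title{The Quadratic Cycle Cover Problem on plane digraphs and plane bipartite graphs: a dichotomy and exact bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic cycle cover problem one seeks node-disjoint cycles through all nodes of a graph, and each node charges for the pair of edges used at it. We classify this problem on plane digraphs and on plane bipartite graphs by the set of cost matrices allowed at the nodes. Linear costs are unrestricted, and so are the nodes whose degree is too small to carry a nonlinear cost.

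In each setting there are two polynomially solvable classes of matrices. Within either class, the linearization based bound of de Meijer and Sotirov equals the optimum. For every set of matrices contained in neither class, the problem is strongly \NP-hard and the bound is not always exact. We prove the same dichotomy for integer flows in plane networks with tabulated node costs. There the two classes are the M-convex functions and the multimodular functions.

One of the classes contains the turning angles. Hence the angular metric cycle cover problem on plane bipartite straight-line graphs reduces to one minimum cost flow problem. In particular, a disjoint cycle cover of a grid graph with the fewest turns can be found in polynomial time, although the variant in which nodes may be revisited is known to be \NP-hard.
\end{abstract}

\section{Introduction}
A cycle cover of a graph is a collection of cycles that passes through each node exactly once. In the quadratic cycle cover problem (QCCP), every node has a matrix that prices the pairs of edges by which a cycle can traverse it, and a cheapest cycle cover is required. The problem is studied for directed and for undirected graphs. J\"ager and Molitor \cite{JagerMolitor} introduced it as a relaxation of the quadratic traveling salesman problem. It is strongly \NP-hard, see e.g.\ \cite{MeijerSotirov}.

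Two cost structures have received most of the attention. Reload costs are paid for a change of edge color \cite{Galbiati}, and they lead to \NP-hard problems already in graphs of maximum degree four \cite{Baste}. In the angular metric cycle cover problem (\textsc{Angle-CCP}) one pays for every change of direction. This problem is \NP-hard for points in the plane \cite{Aggarwal}. Applications in milling and mowing lead to turn costs on grid graphs \cite{Arkin}. For the version in which each grid node must be visited at least once, Fekete and Krupke \cite{FeketeKrupke} proved \NP-hardness, which settled Problem~53 of The Open Problems Project.

Few polynomially solvable cases are known. B\"uy\"uk\c{c}olak et al.\ \cite{Buyukcolak} treat reload costs on complete graphs with an equitable 2-coloring. De Meijer and Sotirov \cite{MeijerSotirov} give conditions under which a QCCP instance is linearizable, that is, equivalent to a linear one. Following the scheme of Hu and Sotirov \cite{HuSotirov}, they turn each condition into a lower bound. Their bound $LBB1$ underestimates the matrix of each node by a linear function, and it has the best trade-off between quality and running time in their experiments. This raises two questions. Which cost matrices make the QCCP tractable? And can a larger tractable class give a better bound than $LBB1$?

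For forbidden transitions in general graphs, the first question is studied in \cite{KratochvilPoljak, Dvorak}. We consider arbitrary finite costs on plane graphs, the natural setting of the geometric applications. It is not clear in advance that planarity helps. For valued constraint satisfaction problems with free unary costs, Fulla and \v{Z}ivn\'y \cite{FullaZivny} show that it yields no new tractable case. For the QCCP it yields exactly one.

\paragraph{Main results and outline.}
We answer both questions for plane digraphs and for plane bipartite graphs. We fix a set $\Gamma$ of matrices that may be used at the nodes. Linear costs are arbitrary, and nodes whose degree forces their cost to be linear are always allowed. The problem is polynomially solvable if $\Gamma$ lies within one column of Table~\ref{tab:classes}, and then $LBB1$ equals the optimum. Otherwise it is strongly \NP-hard, and $LBB1$ is not always exact (Theorem~\ref{thm:qccp}). It follows that, unless $\mathcal P=\mathcal{NP}$, no node-by-node underestimation within a tractable set of matrices improves on $LBB1$ for these graphs (Corollary~\ref{cor:best}).

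\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & M-convex class & Multimodular class \\ \midrule
Plane bipartite graphs & four-point matrices & anti-Kalmanson matrices \\
Plane digraphs & sum matrices & Monge matrices at bimodal nodes \\ \bottomrule
\end{tabular}
\caption{The two tractable classes, see Definition~\ref{def:matrices}.\label{tab:classes}}
\end{table}

The dichotomy is not special to cycle covers. We prove it for integer flows in plane networks in which each node charges a tabulated function of the flows on its arcs (Theorem~\ref{thm:flow}). The tractable classes are the M-convex functions and the multimodular functions, and the latter are the L-convex functions of the face potentials. Thus, in this setting, the two notions of convexity of discrete convex analysis \cite{Murota} are the only sources of tractability, and they cannot be mixed.

Turning angles belong to the multimodular class. We show that \textsc{Angle-CCP} on a plane bipartite straight-line graph is the dual of one minimum cost flow problem (Corollary~\ref{cor:angle}). This covers all grid graphs, with or without holes. The result persists when the number of visits to each node is prescribed. So the hardness found in \cite{FeketeKrupke} lies entirely in choosing these numbers.

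The algorithmic half of the paper uses known tools. The M-convex case follows from Murota's intersection theorem \cite{Murota}. Face potentials for planar flows and bipartite factors are classical \cite{Khuller, Propp}. Multimodularity is due to Hajek \cite{Hajek}, and its relation to L-convexity to Murota \cite{MurotaNote}. For 0/1 vectors it is based on the sorting operation studied in \cite{LamPostnikov}, and for nodes of degree four it corresponds to the lattice inequality of the six-vertex model, see \cite{DuminilCopin}. The uncrossing that we use is standard for submodular costs, cf.\ \cite{ThapperZivny}. Our contributions are the application of these tools to cycle covers with turn costs, and the proof that no other tractable case exists.

Section~\ref{sec:problem} defines the problems and states the dichotomy. Section~\ref{sec:exact} proves that the bound is exact for both classes. Section~\ref{sec:angle} gives the minimum cost flow algorithm and treats angular costs. Section~\ref{sec:hard} proves hardness in all other cases. Section~\ref{sec:more} discusses lower bounds, surfaces, and the role of our assumptions.

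\subsection*{Notation}
A graph $G=(N,A)$ has no loops unless stated otherwise. A plane graph comes with a fixed embedding. The edges at a node of degree $d$ are its \emph{ports}. They are numbered $1,\dots,d$ counterclockwise from any starting point, and port numbers are read modulo $d$. An \emph{interval} is a set of cyclically consecutive ports. We write $z(I)=\sum_{i\in I}z_i$, and $\chi_i$ is the $i$th unit vector. The domain $\dom f$ of a function is the set on which it is finite. An infeasible minimization problem has value $\infty$.

\section{The Quadratic Cycle Cover Problem on Plane Graphs}\label{sec:problem}
In this section we define the QCCP and its linearization based bound, embed both in a flow model, and state the main theorems.

\subsection{The problem and the bound}
In an undirected graph, a \emph{transition} at a node is an unordered pair of distinct ports. In a digraph it consists of an in-port and an out-port. We assume that every node has a transition. A \emph{local matrix} $q$ assigns a rational number $q(i,j)$ to each transition of a node. The cyclic order of the ports, and their directions in a digraph, are regarded as part of $q$.

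An instance of the QCCP consists of a graph, a local matrix $q_v$ for each node $v$, and linear costs $c\in\mathbb Q^A$. A cycle cover pays for its edges and for its transitions, and $OPT$ is the minimum cost of a cycle cover.

Suppose that numbers $u_{v,i}$ satisfy $u_{v,i}+u_{v,j}\le q_v(i,j)$ for all transitions. If the edge $e$ is port $i$ of $v$ and port $k$ of $w$, put $p_e=c_e+u_{v,i}+u_{w,k}$. The minimum of $p^Tx$ over the incidence vectors $x$ of cycle covers is a lower bound on $OPT$. We denote the best such bound by $v_{LBB}$. For digraphs this is the bound $LBB1$ of \cite{MeijerSotirov}.

Call a node \emph{small} if it has degree at most three in the undirected case, and in-degree one or out-degree one in the directed case. Every local matrix at a small node has the form $u_i+u_j$, so it can be absorbed in $c$.

\begin{definition}
Let $\Gamma$ be a set of local matrices, either all undirected or all directed. Then QCCP$(\Gamma)$ is the QCCP on plane bipartite graphs, respectively plane digraphs, in which every node that is not small carries a matrix from $\Gamma$. The linear costs and the matrices at small nodes are arbitrary.
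\end{definition}

The following matrices appear in the classification.

\begin{definition}\label{def:matrices}
For an undirected local matrix $q$ and ports $i<j<k<l$, consider the sums
\begin{equation}\label{eq:sums}
q(i,k)+q(j,l),\qquad q(i,j)+q(k,l),\qquad q(i,l)+q(j,k).
\end{equation}
We call $q$ a \emph{four-point matrix} if the minimum of these sums is always attained at least twice. We call it \emph{anti-Kalmanson} if the minimum is always attained by the first sum.

A directed local matrix is a \emph{sum matrix} if it has the form $u_i+u_j$. A node is \emph{bimodal} if its in-arcs $e_i$ and its out-arcs $f_j$ occur in the cyclic order $e_k,\dots,e_1,f_1,\dots,f_l$. A matrix at such a node is \emph{Monge} if
\[
q(e_i,f_j)+q(e_{i'},f_{j'})\le q(e_i,f_{j'})+q(e_{i'},f_j)\qquad\text{for all } i<i',\ j<j'.
\]
\end{definition}

Directed instances with a sum matrix at every node are the incident weak sum instances of \cite{MeijerSotirov}.

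\subsection{Flows with node costs}
A \emph{node cost} of degree $d$ is a function $f:\mathbb Z^d\to\mathbb Q\cup\{\infty\}$ whose domain is finite and nonempty and consists of vectors with the same coordinate sum. It is given by the table of its finite values. We call $f$ \emph{plain} if it is zero on its domain, and the domain consists of all integer points of a box that have a given sum.

Let $G$ be a digraph, possibly with parallel arcs, with a node cost $f_v$ at each node. For $x\in\mathbb R^A$, let $x^v$ be the vector of outflows at $v$. Its entry at the port of an arc $e$ is $x_e$ if $e$ leaves $v$, and $-x_e$ if $e$ enters $v$. We consider the problem
\begin{equation}\label{eq:flow}
OPT=\min\Big\{c^Tx+\sum_{v\in N}f_v(x^v)\ \Big|\ x\in\mathbb Z^A\Big\}
\end{equation}
and its relaxation
\begin{equation}\label{eq:lp}
\begin{aligned}
v_{LP}:=\min\quad & c^Tx+\sum_{v\in N}\sum_{z\in\dom f_v}\lambda_{v,z}f_v(z)\\
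\text{s.t.}\quad & \sum_z\lambda_{v,z}=1,\quad \sum_z\lambda_{v,z}\,z=x^v\qquad\forall v\in N\\
& \lambda\ge0,\quad x\in\mathbb R^A.
\end{aligned}
\end{equation}
For a set $\Gamma$ of node costs, \textsc{Flow}$(\Gamma)$ is problem \eqref{eq:flow} on plane digraphs in which every $f_v$ is plain or belongs to $\Gamma$, and $c$ is arbitrary.

The directed QCCP is the case $f_v(\chi_j-\chi_i)=q_v(i,j)$, where $i$ is an in-port and $j$ an out-port. In a bipartite graph we color the nodes black and white and direct all edges from black to white. We then put $f_v(\chi_i+\chi_j)=q_v(i,j)$ at black nodes and $f_v(-\chi_i-\chi_j)=q_v(i,j)$ at white nodes. All other values are $\infty$.

\begin{proposition}\label{prop:lbb}
For the QCCP on a digraph or on a bipartite graph, $v_{LBB}=v_{LP}$. This value is finite if and only if a cycle cover exists.
\end{proposition}
\begin{proof}
Let $(x,\lambda)$ be feasible for \eqref{eq:lp}. Then $0\le x\le1$, and $x$ satisfies the degree equations of a cycle cover. These are totally unimodular, so $x$ is a convex combination of cycle covers. Hence \eqref{eq:lp} is feasible if and only if a cycle cover exists, which we now assume. For any admissible $u$, the objective value of $(x,\lambda)$ is at least $p^Tx$. Thus $v_{LBB}\le v_{LP}$.

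By linear programming duality there are vectors $\pi_v$ and numbers $\beta_v$ such that $\pi_v^Tz+\beta_v\le f_v(z)$ for all $z$, $c^Tx+\sum_v\pi_v^Tx^v=0$ for all $x$, and $\sum_v\beta_v=v_{LP}$. Put $u_{v,i}=\pm\pi_{v,i}+\beta_v/2$, with the plus sign at the out-ports. Then $u$ is admissible, and $p^Tx=v_{LP}$ for every cycle cover $x$.
\end{proof}

\subsection{The dichotomy}
Let $y,z\in\mathbb Z^d$ have the same coordinate sum. Then $(y+z)/2$ has an even number of fractional entries. Round them alternately up and down in their cyclic order. There are two ways to do this, and we call the results $y',z'$ the \emph{rounded pair} of $y,z$. Equivalently, the partial sums of $y'$ and $z'$ are the ceilings and the floors of the partial sums of $(y+z)/2$. Note that $y'+z'=y+z$, and that $|y'(I)-z'(I)|\le1$ for every interval $I$.

\begin{definition}
A node cost $f$ is \emph{M-convex} if for all $y,z\in\dom f$ and all $i$ with $y_i>z_i$ there is a $j$ with $y_j<z_j$ and
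\[
f(y)+f(z)\ge f(y-\chi_i+\chi_j)+f(z+\chi_i-\chi_j).
\]
It is \emph{multimodular} if for all $y,z\in\dom f$, with rounded pair $y',z'$,
\begin{equation}\label{eq:multi}
f(y)+f(z)\ge f(y')+f(z').
\end{equation}
A set of node costs is \emph{homogeneous} if all its members are M-convex or all its members are multimodular.
\end{definition}

Both properties are invariant under rotating the ports, and under negating or translating the argument. Plain node costs have both properties. For local matrices the properties read as follows.

\begin{proposition}\label{prop:classes}
An undirected local matrix is M-convex if and only if it is a four-point matrix, and multimodular if and only if it is anti-Kalmanson. A directed local matrix is M-convex if and only if it is a sum matrix, and multimodular if and only if its node is bimodal and it is Monge.
\end{proposition}
\begin{proof}
Both conditions hold trivially for two transitions that share a port. So consider two disjoint transitions.

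In the undirected case they form one of the three pairings in \eqref{eq:sums}. The two possible exchanges give the other two pairings, and the rounded pair is the first pairing. This proves both claims.

In the directed case, the only exchange that stays in the domain replaces the transitions $(i,j),(i',j')$ by $(i,j'),(i',j)$. So M-convexity means that these two pairings always cost the same, that is, $q$ is a sum matrix. If the node is not bimodal, some four ports alternate between in and out. The corresponding rounded pair contains the zero vector, which is not in the domain. If the node is bimodal, the rounded pair on $e_{i'},e_i,f_j,f_{j'}$ with $i<i'$ and $j<j'$ consists of the transitions $(e_i,f_j)$ and $(e_{i'},f_{j'})$. Then \eqref{eq:multi} is the Monge inequality.
\end{proof}

In particular, matrices at small nodes belong to both classes. We can now state the main results.

\begin{theorem}\label{thm:qccp}
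Let $\Gamma$ be a set of local matrices, all undirected or all directed. If $\Gamma$ is homogeneous, then $v_{LBB}=OPT$ for every instance of \textup{QCCP}$(\Gamma)$, and \textup{QCCP}$(\Gamma)$ is solvable in polynomial time. Otherwise \textup{QCCP}$(\Gamma)$ is strongly \NP-hard, and it has an instance with $v_{LBB}<OPT<\infty$.
\end{theorem}

\begin{theorem}\label{thm:flow}
Let $\Gamma$ be a set of node costs. If $\Gamma$ is homogeneous, then $v_{LP}=OPT$ for every instance of \textup{\textsc{Flow}}$(\Gamma)$, and \textup{\textsc{Flow}}$(\Gamma)$ is solvable in polynomial time. Otherwise \textup{\textsc{Flow}}$(\Gamma)$ is strongly \NP-hard, and it has an instance with $v_{LP}<OPT$.
\end{theorem}

\begin{remark}\label{rem:turn}
Consider a node of degree four at which going straight is free and a turn costs $w$. The sums \eqref{eq:sums} are $0,2w,2w$. For $w>0$ the matrix is anti-Kalmanson but not four-point, and for $w<0$ it is the other way round. So on plane bipartite graphs of maximum degree four with edge costs, penalizing turns is easy and rewarding turns is easy. Penalizing them at some nodes and rewarding them at others is \NP-hard.
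\end{remark}

\section{Exactness of the Linearization Based Bound}\label{sec:exact}
In this section we prove the first halves of Theorems~\ref{thm:qccp} and~\ref{thm:flow}. By Propositions~\ref{prop:lbb} and~\ref{prop:classes}, it suffices to treat problem \eqref{eq:flow}. We may assume that $G$ is connected. Let $b_v$ be the coordinate sum on $\dom f_v$. We may also assume $\sum_vb_v=0$, since otherwise \eqref{eq:lp} is infeasible. A \emph{$b$-flow} is a vector $x\in\mathbb R^A$ with net outflow $b_v$ at each node $v$.

\subsection{Multimodular costs}
For a real function $h$ on the faces, let $(\nabla h)_e$ be its value to the left of the arc $e$ minus its value to the right. If $F_i$ is the face between ports $i$ and $i+1$ of a node $v$, then
\begin{equation}\label{eq:interval}
(\nabla h)^v(I)=h(F_t)-h(F_s)\qquad\text{for } I=\{s+1,\dots,t\}.
\end{equation}
In particular, $\nabla h$ is a circulation. The next lemma is standard. We state it for surfaces, for use in Section~\ref{sec:more}. The plane is the case $g=0$.

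\begin{lemma}\label{lem:height}
Let $G$ be cellularly embedded in an orientable surface of genus $g$. One can compute in polynomial time an integer $b$-flow $x^0$ and integer circulations $\gamma_1,\dots,\gamma_{2g}$ such that every $b$-flow has the form
\[
x=x^0+\sum_{k=1}^{2g}t_k\gamma_k+\nabla h .
\]
If $x$ is integral, then $t$ and $h$ can be chosen integral.
\end{lemma}
\begin{proof}
Take a spanning tree $T$ of $G$ and a spanning tree $T^*$ of the dual graph that avoids the edges of $T$. By Euler's formula, $2g$ edges lie in neither tree. Let $\gamma_k$ be their fundamental cycles with respect to $T$, and let $x^0$ be the $b$-flow supported on $T$. Given $x$, choose $h$ such that $\nabla h=x-x^0$ on $T^*$. The circulation $x-x^0-\nabla h$ vanishes on $T^*$, so it is a combination of the $\gamma_k$. Every step preserves integrality.
\end{proof}

A solution of \eqref{eq:lp} can be rounded by applying one common threshold to all face potentials.

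\begin{lemma}\label{lem:round}
Let all $f_v$ be multimodular. Let $(x,\lambda)$ be feasible for \eqref{eq:lp}, and suppose $x=\bar x+\nabla h$ with $\bar x$ integral. For $\theta\in[0,1)$ put $x(\theta)=\bar x+\nabla\lfloor h+\theta\rfloor$. If $\theta$ is uniformly distributed, then the expected cost of $x(\theta)$ in \eqref{eq:flow} is at most the objective value of $(x,\lambda)$.
\end{lemma}
\begin{proof}
The mean of $x(\theta)$ is $x$, which takes care of the linear costs. Fix a node $v$. Call a probability distribution on integer vectors with sum $b_v$ \emph{narrow} if $|y(I)-z(I)|\le1$ for all intervals $I$ and all $y,z$ in its support.

First, there is at most one narrow distribution with mean $x^v$. Indeed, each partial sum $\sigma_i=z_1+\dots+z_i$ takes at most two consecutive values, so its distribution is determined by its mean. Let $E_i$ be the event that $\sigma_i$ exceeds the floor of its mean. If both $E_i\setminus E_j$ and $E_j\setminus E_i$ had positive probability, then $\sigma_j-\sigma_i$ would take two values that differ by two. So the events $E_i$ are nested, and their probabilities determine the joint distribution.

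Second, the distribution of $x(\theta)^v$ is narrow. By \eqref{eq:interval}, the integer $x(\theta)^v(I)$ differs from $x^v(I)$ by less than one.

Finally, consider the distributions on $\dom f_v$ with mean $x^v$ that minimize the expectation of $f_v$. Among them choose one that minimizes the expectation of $\Phi(z)=\sum_Iz(I)^2$, where $I$ runs over all intervals. Suppose its support contains $y,z$ with $|y(I)-z(I)|\ge2$ for some $I$. Move a small equal mass from $y$ and $z$ to their rounded pair. The mean is unchanged, and by \eqref{eq:multi} the cost does not increase. For each interval, the two sums keep their total and now differ by at most one. So the expectation of $\Phi$ decreases, a contradiction.

Hence the chosen distribution is narrow, and it equals the distribution of $x(\theta)^v$. Its cost is at most $\sum_z\lambda_{v,z}f_v(z)$.
\end{proof}

\begin{proposition}\label{prop:L}
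If $G$ is plane and all $f_v$ are multimodular, then $v_{LP}=OPT$, and \eqref{eq:flow} is solvable in polynomial time.
\end{proposition}
\begin{proof}
Solve \eqref{eq:lp}. If it is feasible, write an optimal $x$ as $x^0+\nabla h$ by Lemma~\ref{lem:height}. As $\theta$ increases, $x(\theta)$ changes at most once per face. By Lemma~\ref{lem:round}, the best of these vectors costs at most $v_{LP}$.
\end{proof}

\subsection{M-convex costs}
Here we use the following results, see \cite[Chapters~4 and~8]{Murota}. Let $\phi_1,\phi_2$ be M-convex with finite domains. If the domains are disjoint, then so are their convex hulls. Otherwise there is a linear function $\pi$ with $\min(\phi_1+\phi_2)=\min(\phi_1-\pi)+\min(\phi_2+\pi)$.

\begin{proposition}\label{prop:M}
If all $f_v$ are M-convex, then $v_{LP}=OPT$, and \eqref{eq:flow} is solvable in polynomial time.
\end{proposition}
\begin{proof}
Consider integer vectors $z=(z^v)_{v\in N}$ indexed by all ports, and put $\phi_1(z)=\sum_vf_v(z^v)$. Let $U$ bound the absolute values of the entries of all vectors in the domains. Put $\phi_2(z)=c^Tx$ if $z=(x^v)_{v\in N}$ for some $x\in[-U,U]^A$, and $\phi_2(z)=\infty$ otherwise. Both functions are direct sums of M-convex functions, hence M-convex, and $OPT=\min(\phi_1+\phi_2)$.

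Let $(x,\lambda)$ be feasible for \eqref{eq:lp}. Then $(x^v)_{v\in N}$ lies in the convex hulls of both domains, so $\pi$ exists. The objective value of $(x,\lambda)$ is at least $\min(\phi_1-\pi)+\min(\phi_2+\pi)=OPT$. Fixing a coordinate preserves M-convexity. So an optimal flow is found by fixing the arcs one at a time and solving \eqref{eq:lp} for each value that occurs in the tables.
\end{proof}

\section{A Minimum Cost Flow Algorithm and Angular Costs}\label{sec:angle}
In this section we show that the multimodular case of the QCCP does not need general linear programming, and we apply this to \textsc{Angle-CCP}.

\subsection{Reduction to a minimum cost flow}
We use the decomposition of a Kalmanson matrix into circular splits \cite{ChepoiFichet}, and the duality between convex functions of potential differences and flows, see e.g.\ \cite{Ahuja}. Let $K$ be the sum of the squared degrees.

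\begin{theorem}\label{thm:mcf}
Consider the QCCP on a plane bipartite graph with anti-Kalmanson matrices, or on a plane digraph with Monge matrices at bimodal nodes. It reduces to one minimum cost circulation problem with $\mathcal O(K)$ arcs and one shortest path computation. Hence it is solvable in strongly polynomial time. For polynomially bounded integer costs it is solvable in time $K^{1+o(1)}$ with high probability.
\end{theorem}
\begin{proof}
First let $q$ be anti-Kalmanson. Put $q(i,i)=0$, and for $s\ne t$ define
\begin{equation}\label{eq:weights}
w_{st}=w_{ts}=\tfrac12\big(q(s,t+1)+q(s+1,t)-q(s,t)-q(s+1,t+1)\big).
\end{equation}
For $1\le s<t\le d$ let $I_{st}=\{s+1,\dots,t\}$. Fix ports $i<j$. The sum of $w_{st}$ over $i\le s<j$ and $j\le t<i+d$ telescopes to $-q(i,j)$. Modulo $d$, these are exactly the pairs $\{s,t\}$ whose interval contains one of $i,j$ but not the other. So if the cycle cover $x$ uses ports $i$ and $j$, then
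\[
q(i,j)=\sum_{s<t}w_{st}\big(|x(I_{st})-1|-1\big).
\]
If $2\le|I_{st}|\le d-2$, then $w_{st}\ge0$ by the anti-Kalmanson condition. Otherwise $|x(I_{st})-1|=1-x_e$ for a single edge $e$, and we move the term into the linear costs.

Now let $q$ be Monge, and write $q(s,t)$ for $q(e_s,f_t)$. For $s<k$ and $t<l$ let $w_{st}\ge0$ be the right-hand side of \eqref{eq:weights}. The matrix with entries
\[
\sum_{s,t}w_{st}\,\big|[j\le t]-[i\le s]\big|
\]
has the same mixed second differences as $q(i,j)$, so the two differ by a sum matrix. Here $[j\le t]-[i\le s]$ is the net outflow through the interval $e_s,\dots,e_1,f_1,\dots,f_t$.

On cycle covers, a linear term $c_ex_e$ equals $|c_e|\,|x_e|$ or $|c_e|\,|x_e-1|$ up to a constant. So in both cases the objective is, up to a constant, a nonnegative combination of terms $|x^v(I)-k|$ with $I$ an interval and $k$ an integer. Each term is at most one on cycle covers. Let $M$ exceed the sum of all coefficients. Add the penalty $M(|x_e|+|x_e-1|-1)$ for each arc. In the directed case also add $M|x^v(I)-1|$ for each node $v$, where $I$ is the interval of its out-ports. If a cycle cover exists, the integer $b$-flows that minimize the resulting function are the optimal cycle covers.

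By Lemma~\ref{lem:height} and \eqref{eq:interval}, it remains to minimize a function
\[
\sum_aw_a\,|h(F_a)-h(F'_a)-k_a|
\]
over integer $h$. It has $\mathcal O(K)$ terms, with $w_a\ge0$ and polynomially bounded integers $k_a$. Over real $h$, this is the dual of a minimum cost circulation problem on the faces, in which arc $a$ has cost $k_a$ and bounds $\pm w_a$. Shortest path distances in the residual network of an optimal circulation give an optimal $h$, and they are integers. The running times follow from \cite{Orlin} and from \cite{Chen, Bernstein}.
\end{proof}

\subsection{The angular metric cycle cover problem}
Let $G$ be drawn with straight edges and without crossings. If ports $i<j$ of a node have directions $\omega_i<\omega_j<\omega_i+2\pi$, then their \emph{turning angle} is $\alpha_{ij}=|\pi-(\omega_j-\omega_i)|$.

\begin{corollary}\label{cor:angle}
Let $G$ be a plane bipartite straight-line graph with arbitrary edge costs. Let $q_v(i,j)=\psi_v(\alpha_{ij})$, where each $\psi_v$ is convex and nondecreasing. Then $v_{LBB}=OPT$, and an optimal cycle cover is found with polynomially many arithmetic operations on the costs. In a subgraph of the square grid with $n$ nodes, a cycle cover with the fewest turns is found in time $n^{1+o(1)}$ with high probability, if a cycle cover exists.
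\end{corollary}
\begin{proof}
The function $\omega\mapsto\psi_v(|\pi-\omega|)$ is convex. For $i<j<k<l$, the numbers $\omega_k-\omega_i$ and $\omega_l-\omega_j$ lie between $\omega_k-\omega_j$ and $\omega_l-\omega_i$, and both pairs have the same sum. So the first sum in \eqref{eq:sums} is at most the third. Starting the numbering at $j$ shows that it is also at most the second. Now apply Propositions~\ref{prop:lbb} and~\ref{prop:L} and Theorem~\ref{thm:mcf}. Neither the equality of the bounds nor the reduction uses that the costs are rational.
\end{proof}

In milling problems the tool follows closed walks, which may repeat nodes and edges, and a U-turn has angle $\pi$. The next result shows that repetitions cause no difficulty as long as their number is given at each node.

\begin{proposition}\label{prop:visits}
Let $G$ be a plane bipartite straight-line graph, and let $m_v\ge0$ be integers. Consider the collections of closed walks that visit each node $v$ exactly $m_v$ times. Minimizing their total turning angle reduces to one minimum cost flow problem with $\mathcal O(K)$ arcs.
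\end{proposition}
\begin{proof}
Such a collection is given by edge multiplicities $x\in\mathbb Z^A_{\ge0}$ with sum $2m_v$ at each node $v$, together with a pairing of the $2m_v$ edge copies at $v$. For $\omega\in[0,\pi)$, let $I_\omega$ be the interval of ports to the left of the line through $v$ with direction $\omega$. The turning angle of a pair is the measure of the set of $\omega$ for which this line does not separate the pair.

Every pairing leaves at least $|x(I_\omega)-m_v|$ pairs unseparated. Number the copies cyclically and pair copy $k$ with copy $k+m_v$. Then no two copies on the less occupied side of a line are paired, so the bound is attained for almost all $\omega$ at once. Hence the least total angle at $v$ is $\int_0^\pi|x(I_\omega)-m_v|\,d\omega$.

This is a nonnegative combination of interval terms as in Theorem~\ref{thm:mcf}. The constraints $x_e\ge0$ bound differences of face potentials, and they become uncapacitated arcs in the dual flow problem.
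\end{proof}

\section{Hardness of All Other Cases}\label{sec:hard}
In this section we prove the second halves of Theorems~\ref{thm:qccp} and~\ref{thm:flow}. So $\Gamma$ contains a function that is not M-convex and a function that is not multimodular. We first prove hardness of an orientation problem and then translate it into flows and cycle covers.

\subsection{Orientation networks}
A \emph{set cost} of rank $r$ is a node cost whose domain consists of 0/1 vectors with sum $r$. We view it as a function on sets of ports. The rounded pair of two sets $S,T$ is obtained by keeping $S\cap T$ in both and dealing out $S\sd T$ alternately.

Every node cost $f$ gives a set cost $\tilde f$. Choose integers $\ell_i<\ell'_i$ with $\ell_i\le z_i\le\ell'_i$ on $\dom f$. Replace port $i$ by a block $B_i$ of $\ell'_i-\ell_i$ consecutive ports, and put
\[
\tilde f(S)=f(\ell_1+|S\cap B_1|,\dots,\ell_d+|S\cap B_d|).
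\]
For local matrices we use blocks of size one. An undirected matrix then gives $\tilde f(\{i,j\})=q(i,j)$. For a directed matrix, the set of the transition $(i,j)$ consists of $j$ and all in-ports except $i$.

If $\tilde f$ is multimodular, then so is $f$, as one sees from the partial sums at the ends of the blocks. If $\tilde f$ is M-convex, then so is $f$, as one sees by representing vectors by initial segments of the blocks. Hence $\tilde\Gamma=\{\tilde f\mid f\in\Gamma\}$ is not homogeneous.

\begin{definition}
A $(d,r)$\emph{-node} has degree $d$ and the set cost that is zero on all $r$-sets. A \emph{network} is a multigraph drawn in a disc without crossings, with loops allowed, and possibly with dangling edges that end on the boundary. Each node carries a set cost from $\tilde\Gamma$ or is a $(d,r)$-node with
\[
(d,r)\in\{(1,0),(1,1),(2,1),(3,1),(3,2)\}.
\]
Each port has a rational \emph{price}. In an orientation of the edges, each node pays the set cost of its set of outgoing ports, plus their prices. A constant may be added to the total.

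The network \emph{expresses} the function that maps a set $S$ of dangling edges to the least cost of an orientation in which exactly the edges of $S$ point outward. It \emph{realizes} a family of sets if this function is nonnegative and vanishes exactly on that family.
\end{definition}

An expressed function with nonempty domain is a set cost. Its rank is the sum of the ranks of the nodes minus the number of non-dangling edges. Expressible functions are closed under three operations: adding prices, \emph{pinning} a port by attaching a node of degree one, and \emph{joining} two consecutive ports by an edge. After a join, exactly one of the two ports is outgoing. A realized family can be used as a node of a larger network.

Three families on four ports play a role:
\[
\begin{array}{ll}
\text{the \emph{parallel switch}} & \{12,\,34\},\\
\text{the \emph{alternating switch}} & \{13,\,24\},\\
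\text{the \emph{crossover}} & \{12,\,23,\,34,\,14\}.
\end{array}
\]
The crossover requires exactly one outgoing port among $1,3$ and exactly one among $2,4$. So it behaves as two edges that cross.

\subsection{Extracting a switch}
The following lemma is the key step. It shows that every failure of multimodularity can be reduced to four ports.

\begin{lemma}\label{lem:nonL}
If some member of $\tilde\Gamma$ is not multimodular, then the parallel switch or the crossover is realizable.
\end{lemma}
\begin{proof}
Let $f$ be an expressible set cost that is not multimodular and has the least degree $d$. If two sets agree at some port, then they satisfy \eqref{eq:multi}, because we can pin that port. So a violating pair is complementary, $d$ is even, and $d\ge4$.

Write $\bar S$ for the complement of $S$, and put $\kappa(S)=f(S)+f(\bar S)$. Let $O$ be the set of odd ports. The rounded pair of any complementary pair is $O,\bar O$. Hence $\mu:=\min_S\kappa(S)$ is finite and $\mu<\kappa(O)$. Call $S$ \emph{cheap} if $\kappa(S)=\mu$, and put $O_i=O\sd\{i,i+1\}$.

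Suppose $d\ge6$. We claim that if a cheap set $S$ contains exactly one of $i,i+1$, then $O_i$ is cheap. Let $X=O\setminus\{i,i+1\}$ and $Y=\bar O\setminus\{i,i+1\}$, and put
\[
a=f(X\cup\{i\}),\quad a'=f(X\cup\{i+1\}),\quad b=f(Y\cup\{i\}),\quad b'=f(Y\cup\{i+1\}).
\]
The sums $a+b'$ and $a'+b$ are $\kappa(O)$ and $\kappa(O_i)$ in some order. If $O_i$ is not cheap, both exceed $\mu$. Then $(a+b)+(a'+b')>2\mu$, so there is a rational $p$ with
\[
a+b+p>\mu\qquad\text{and}\qquad a'+b'-p>\mu .
\]
This holds also if some of the values are infinite. Add the price $p$ to port $i$, and join ports $i$ and $i+1$. The resulting function $f'$ satisfies
\[
f'(X)+f'(Y)=\min\{a+p,a'\}+\min\{b+p,b'\}>\mu+p .
\]
On the other hand, the restrictions of $S$ and $\bar S$ have total $f'$-cost at most $\mu+p$, and their rounded pair is $X,Y$. So $f'$ is not multimodular. This contradicts the minimality of $d$ and proves the claim.

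A cheap set contains exactly one of $i,i+1$ for some $i$, so $O_i$ is cheap. The set $O_i$ contains exactly one of $i+2,i+3$, so $O_{i+2}$ is cheap as well. These two sets agree at port $i+4$. Their rounded pair is $O$ and $O'=O\sd\{i,\dots,i+3\}$. Adding \eqref{eq:multi} for these two sets and for their complements gives
\[
2\mu=\kappa(O_i)+\kappa(O_{i+2})\ge\kappa(O)+\kappa(O')>2\mu ,
\]
a contradiction. Hence $d=4$.

Prices with sum zero do not change $\kappa$. With such prices we can prescribe the three differences $p(12)-p(34)$, $p(14)-p(23)$ and $p(13)-p(24)$ independently. Choose them so that each cheap set costs $\mu/2$ and every other set costs more. After subtracting $\mu/2$, we have realized the family of cheap sets. It is nonempty, closed under complements, and does not contain $13$. So it is the crossover or, up to rotation, the parallel switch.
\end{proof}

For the failure of M-convexity we use two known results. A set cost $f$ is M-convex if and only if, for every linear function $p$, the minimizers of $f+p$ are the bases of a matroid \cite[Chapter~6]{Murota}. A nonempty family of $r$-sets is the family of bases of a matroid if and only if every edge of its convex hull is parallel to some $\chi_i-\chi_j$ \cite{GGMS}.

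\begin{lemma}\label{lem:nonM}
If some member of $\tilde\Gamma$ is not M-convex, then the parallel switch or the alternating switch is realizable.
\end{lemma}
\begin{proof}
By the two results, the lower convex hull of the graph of this member has an edge whose end sets $S,T$ satisfy $|S\sd T|\ge4$. Rational prices that expose this edge realize $\{S,T\}$. Pin the ports outside $S\sd T$. As long as more than four ports remain, join two consecutive ports of which one lies in $S$ and the other in $T$. We end with two complementary 2-sets.
\end{proof}

\begin{lemma}\label{lem:both}
If $\tilde\Gamma$ is not homogeneous, then both the parallel switch and the crossover are realizable.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:nonL} and~\ref{lem:nonM}, we have the parallel switch, or we have both the crossover and the alternating switch. In the latter case, crossing ports $2$ and $3$ of the alternating switch gives the parallel switch. It remains to build a crossover from parallel switches.

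We first realize a $(4,2)$-node. Take a 4-cycle of nodes of degree three with ranks $1,2,1,2$, each with one dangling edge. Exactly two dangling edges point outward. Depending on which two, the out-degrees required inside the cycle are $(0,2,0,2)$, $(1,1,1,1)$ or, up to symmetry, $(0,1,1,2)$. All of these are attained by orientations of the cycle.

Now consider Figure~\ref{fig:cross}, where $P,P'$ are parallel switches and $m_1,m_2,m_3$ are $(4,2)$-nodes. At each switch, the edges to $m_1$ and $m_2$ form one of the two allowed outgoing sets. Let $y=1$ if these two edges leave $P$, and $y=0$ otherwise. Let $y'=1$ if the corresponding edges enter $P'$, and $y'=0$ otherwise. Then $y$ and $y'$ indicate whether the top and the bottom dangling edge point downward. Let $\eta_0,\dots,\eta_3\in\{0,1\}$ indicate whether the horizontal edges point to the right. The conditions at $m_1,m_2,m_3$ are
\[
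\eta_1=\eta_0+(y-y'),\qquad \eta_2=\eta_1+(y-y'),\qquad \eta_3=\eta_2-(y-y').
\]
The first two give $\eta_2-\eta_0=2(y-y')$. So the solutions are exactly those with $y=y'$ and $\eta_0=\dots=\eta_3$. This is the crossover.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\node[draw,circle,minimum size=8mm,inner sep=0pt] (P) at (0,1.4) {$P$};
\node[draw,circle,minimum size=8mm,inner sep=0pt] (Q) at (0,-1.4) {$P'$};
\node[draw] (m1) at (-2,0) {$m_1$};
\node[draw] (m2) at (0,0) {$m_2$};
\node[draw] (m3) at (2,0) {$m_3$};
\draw (P)--(m1)--(Q) (P)--(m2)--(Q) (P)--(m3)--(Q);
\draw (P)--(0,2.4) (Q)--(0,-2.4);
\draw (-3.7,0)--node[above]{$\eta_0$}(m1);
\draw (m1)--node[above]{$\eta_1$}(m2);
\draw (m2)--node[above]{$\eta_2$}(m3);
\draw (m3)--node[above]{$\eta_3$}(3.7,0);
\end{tikzpicture}
\caption{A crossover built from two parallel switches.\label{fig:cross}}
\end{figure}

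\subsection{The reduction}\label{sec:reduction}
We reduce from \textsc{Exact Cover by 3-Sets}, which is \NP-complete also when every element lies in at least one and at most three triples \cite{GareyJohnson}.

For each triple, connect two parallel switches by an edge. The result has six ports and two states. In the state \emph{selected}, three ports are outgoing and three are incoming, and in the other state all six are reversed. Assign one port of each kind to each element of the triple. For an element in $k$ triples, connect its $k$ ports of the first kind to a $(k,k-1)$-node, and its $k$ ports of the second kind to a $(k,1)$-node. Either node says that exactly one of the $k$ triples is selected.

Draw this graph in the plane and replace each crossing by a crossover. We obtain a network $\mathcal H$ of polynomial size without dangling edges, whose numbers come from a fixed finite set. It has three properties.
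\begin{itemize}
\item[(a)] All orientations have nonnegative cost. One of cost zero exists if and only if an exact cover exists.
\item[(b)] The sum of the ranks equals the number of edges. Before the gadgets are inserted, both equal six times the number of triples. A crossover adds two to both. Replacing a node by a network of the same rank preserves the equality.
\item[(c)] Let the elements be the six edges of $K_4$, and let the triples be its four stars. There is no exact cover. Yet each gadget has a distribution on its zero-cost orientations under which every dangling edge points outward with probability $\frac12$. This gives distributions at the nodes of $\mathcal H$ that have total expected cost zero and agree on every edge.
\end{itemize}

\subsection{From orientations to flows and cycle covers}\label{sec:translate}
\begin{proof}[Proof of the second half of Theorem~\ref{thm:flow}]
Replace each edge of $\mathcal H$ by two arcs from its ends to a new plain node, which requires 0/1 flows with sum one. The arc with flow one marks the tail of the oriented edge. Prices become arc costs, and $(d,r)$-nodes are plain. Replace a node with cost $\tilde f$ by a node with cost $f$ and one plain node for each block $B_i$. This plain node receives $z_i\in[\ell_i,\ell'_i]$ and sends $z_i-\ell_i$ units along the 0/1 arcs of the block.

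The result is an instance of \textsc{Flow}$(\Gamma)$. Its feasible flows correspond to the orientations of finite cost, and the costs agree up to a constant. So (a) gives strong \NP-hardness, and (c) gives an instance with $v_{LP}<OPT$.
\end{proof}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:qccp}]
\emph{Undirected case.} Color the $\tilde\Gamma$-nodes and the nodes of types $(3,2)$ and $(1,1)$ black. Color the nodes of types $(3,1)$ and $(1,0)$ white. A $(2,1)$-node may have either color. Subdivide the edges by $(2,1)$-nodes so that the graph is simple and properly colored. This affects none of (a), (b), (c).

Call an edge \emph{chosen} if it is oriented from black to white. Then each $\tilde\Gamma$-node and each $(3,r)$-node needs exactly two chosen edges, and a $\tilde\Gamma$-node pays the matrix entry of this transition. Every other node has degree at most two and needs exactly one chosen edge. By (b), the total need of the black nodes equals that of the white nodes.

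Add isolated nodes with need zero until the color classes have equal size. Define the \emph{deficit} of a node as two minus its need. The total deficits of the two classes are now equal. So we can add \emph{forced} edges between black and white nodes such that each node receives as many as its deficit. Draw them as simple curves in general position, with polynomially many crossings.

Each crossing involves at least one forced edge. Among the four segments at a crossing, the two that lead towards white ends are consecutive. Attach them to a new black node, attach the other two to a new white node, and connect the two new nodes. All segments of forced edges count as forced. If the forced segments are chosen, then the degree conditions at the new nodes say precisely that the two segments of the other edge are both chosen or both unchosen, and that the connecting edge has the opposite status. Finally, subdivide each forced segment twice to avoid parallel edges.

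The graph is now plane and bipartite, and all nodes other than the $\tilde\Gamma$-nodes are small. Turn the prices into edge costs. Give each forced edge the cost $-M$, where $M$ exceeds the range of all other costs together. Such an $M$ is polynomially bounded. The cycle covers that contain all forced edges correspond to the orientations of $\mathcal H$ of finite cost, with costs equal up to a known constant. All other cycle covers cost more than the value that corresponds to an orientation of cost zero.

\emph{Directed case.} Now we color ports. At a $\tilde\Gamma$-node, the out-ports of its matrix are black and the in-ports are white. Nodes of types $(3,1)$ and $(1,1)$ are entirely black. Nodes of types $(3,2)$ and $(1,0)$ are entirely white. A $(2,1)$-node may have either color. Subdivide so that the graph is simple and each edge joins a black port to a white port. Regard each edge as an arc from its black port to its white port, and call it chosen if the orientation agrees with this direction.

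Then a $\tilde\Gamma$-node needs one chosen in-arc and one chosen out-arc, and it pays their matrix entry. A black node needs one chosen out-arc and has no in-arc. A white node needs one chosen in-arc and has no out-arc. The rank of a node minus its number of white ports is $0$, $1$ and $-1$ in these three cases. So (b) shows that there are equally many black and white nodes. Match them by forced arcs from white to black.

At each crossing, let $e$ be a forced arc and $e'$ the other arc. Replace the crossing by two nodes $a,b$ and an arc from $a$ to $b$. Let $a$ receive the incoming segment of $e$ and emit the outgoing segment of $e'$. Let $b$ receive the incoming segment of $e'$ and emit the outgoing segment of $e$. This keeps the drawing plane. Every cycle cover uses both segments of $e$, and it uses either both segments of $e'$ or the arc $ab$. Subdivide the forced segments to avoid parallel arcs. All nodes other than the $\tilde\Gamma$-nodes are small. The cycle covers correspond to the orientations of $\mathcal H$ of finite cost, and prices again become arc costs.

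In both cases (a) gives strong \NP-hardness. The transition at each added node is fixed or is determined by the orientation of one edge of $\mathcal H$. So the distributions in (c) extend to a feasible solution of \eqref{eq:lp} that is cheaper than every cycle cover. By Proposition~\ref{prop:lbb}, this instance has $v_{LBB}<OPT<\infty$.
\end{proof}

\section{Consequences and Limits of the Dichotomy}\label{sec:more}
In this section we return to lower bounds, and we examine the assumptions on the graph.

Any tractable set $\Gamma$ yields a bound: replace each local matrix by a smaller one from $\Gamma$, up to linear terms, and solve the resulting instance. The bound $v_{LBB}$ uses linear terms only. Nevertheless, nothing is gained by using more.

\begin{corollary}\label{cor:best}
Assume $\mathcal P\ne\mathcal{NP}$, and let \textup{QCCP}$(\Gamma)$ be polynomially solvable. Consider any QCCP instance on a plane bipartite graph, respectively a plane digraph. Replace each $q_v$ by a matrix $\hat q_v\le q_v$ which, if $v$ is not small, is a member of $\Gamma$ plus a matrix of the form $u_i+u_j$. Then the optimum of the new instance is at most the bound $v_{LBB}$ of the original instance.
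\end{corollary}
\begin{proof}
By Theorem~\ref{thm:qccp}, $\Gamma$ is homogeneous. Adding linear terms preserves both classes. So the optimum of the new instance equals its own bound $v_{LBB}$, and this bound is monotone in the matrices.
\end{proof}

Planarity can be relaxed to bounded genus, at the price of a few integer variables. Parametrizing flows by their homology class in this way is known from \cite{Chambers}.

\begin{proposition}\label{prop:genus}
Let $G$ be cellularly embedded in an orientable surface of genus $g$, and let all node costs be multimodular. Then \eqref{eq:flow} is equivalent to a mixed integer linear program of polynomial size with $2g$ integer variables. Hence it is solvable in polynomial time for each fixed $g$.
\end{proposition}
\begin{proof}
Add to \eqref{eq:lp} the constraint $x=x^0+\sum_kt_k\gamma_k+\nabla h$, with $t\in\mathbb Z^{2g}$ and $h$ real. By Lemma~\ref{lem:height} this is still a relaxation of \eqref{eq:flow}. By Lemma~\ref{lem:round} each of its solutions can be rounded without loss. Now apply Lenstra's algorithm \cite{Lenstra}.
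\end{proof}

For example, the two-dimensional Manhattan graphs used in \cite{MeijerSotirov} lie on the torus, and all their nodes are bimodal. With Monge matrices, two integer variables close the gap of $LBB1$ on these graphs.

However, neither planarity nor bipartiteness can simply be dropped. The following applies in particular to the turn penalty of Remark~\ref{rem:turn}.

\begin{proposition}
Let $q$ be an undirected local matrix that is not a four-point matrix. Consider the QCCP with arbitrary edge costs in which every node that is not small carries $q$. It is \NP-hard on bipartite graphs, and it is \NP-hard on plane graphs.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:nonM} gives a switch. Without planarity the order of its ports is irrelevant, and Sections~\ref{sec:reduction} and~\ref{sec:translate} apply with all crossings left in place. This proves the first claim.

If the switch is parallel, these sections and the crossover of Figure~\ref{fig:cross} also prove the second claim. Otherwise build $\mathcal H$ with alternating switches in place of the parallel ones. Property (b) still holds, since the ranks are the same. In the undirected translation, put one extra subdividing node with need one on ports $2$ and $3$ of every switch. This negates the two ports, and so it turns $\{13,24\}$ into $\{12,34\}$. The total deficit stays even. We pair up the deficits and remove the crossings as before, now ignoring the colors.
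\end{proof}

\section{Conclusion}
We classified the QCCP with free linear costs and free small nodes, on plane digraphs and plane bipartite graphs, by its local cost matrices. There are two tractable classes, and the linearization based bound is exact on both, see Theorem~\ref{thm:qccp}. The same holds for plane flows with tabulated node costs, see Theorem~\ref{thm:flow}. The multimodular class contains the turn costs of grid graphs, see Corollary~\ref{cor:angle}. Unless $\mathcal P=\mathcal{NP}$, bounds that improve on $LBB1$ for these graphs cannot come from node-by-node underestimation within a tractable set of matrices, see Corollary~\ref{cor:best}.

Two questions remain open. Our hardness proof for nonbipartite plane graphs uses many odd faces, and we do not know the complexity of anti-Kalmanson costs when their number is bounded. Our hardness proofs also use linear costs, and further tractable cases may exist when these are absent.

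\begin{thebibliography}{99}\small
\bibitem{Aggarwal} A.~Aggarwal, D.~Coppersmith, S.~Khanna, R.~Motwani, B.~Schieber. The angular-metric traveling salesman problem. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{Ahuja} R.K.~Ahuja, D.S.~Hochbaum, J.B.~Orlin. Solving the convex cost integer dual network flow problem. \emph{Management Sci.} 49, 2003.
\bibitem{Arkin} E.M.~Arkin, M.A.~Bender, E.D.~Demaine, S.P.~Fekete, J.S.B.~Mitchell, S.~Sethia. Optimal covering tours with turn costs. \emph{SIAM J. Comput.} 35, 2005.
\bibitem{Baste} J.~Baste, D.~G\"oz\"upek, M.~Shalom, D.M.~Thilikos. Minimum reload cost graph factors. arXiv:1810.11700.
\bibitem{Bernstein} A.~Bernstein, D.~Nanongkai, C.~Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. \emph{Proc. FOCS}, 2022.
\bibitem{Buyukcolak} Y.~B\"uy\"uk\c{c}olak, D.~G\"oz\"upek, S.~\"Ozkan. Minimum reload cost cycle cover in complete graphs. arXiv:1706.05225.
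\bibitem{Chambers} E.W.~Chambers, J.~Erickson, A.~Nayyeri. Homology flows, cohomology cuts. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Chen} L.~Chen, R.~Kyng, Y.P.~Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{Proc. FOCS}, 2022.
\bibitem{ChepoiFichet} V.~Chepoi, B.~Fichet. A note on circular decomposable metrics. \emph{Geom. Dedicata} 69, 1998.
\bibitem{DuminilCopin} H.~Duminil-Copin, A.~Karrila, I.~Manolescu, M.~Oulamara. Delocalization of the height function of the six-vertex model. \emph{J. Eur. Math. Soc.} 26, 2024.
\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. Two-factors in orientated graphs with forbidden transitions. \emph{Discrete Math.} 309, 2009.
\bibitem{FeketeKrupke} S.P.~Fekete, D.~Krupke. Covering tours and cycle covers with turn costs: hardness and approximation. arXiv:1808.04417.
\bibitem{FullaZivny} P.~Fulla, S.~\v{Z}ivn\'y. On planar valued CSPs. arXiv:1602.06323.
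\bibitem{Galbiati} G.~Galbiati, S.~Gualandi, F.~Maffioli. On minimum reload cost cycle cover. \emph{Discrete Appl. Math.} 164, 2014.
\bibitem{GareyJohnson} M.R.~Garey, D.S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GGMS} I.M.~Gelfand, R.M.~Goresky, R.D.~MacPherson, V.V.~Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math.} 63, 1987.
\bibitem{Hajek} B.~Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{HuSotirov} H.~Hu, R.~Sotirov. The linearization problem of a binary quadratic problem and its applications. \emph{Ann. Oper. Res.} 307, 2021.
\bibitem{JagerMolitor} G.~J\"ager, P.~Molitor. Algorithms and experimental study for the traveling salesman problem of second order. \emph{Proc. COCOA}, 2008.
\bibitem{Khuller} S.~Khuller, J.~Naor, P.~Klein. The lattice structure of flow in planar graphs. \emph{SIAM J. Discrete Math.} 6, 1993.
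\bibitem{KratochvilPoljak} J.~Kratochv\'il, S.~Poljak. Compatible 2-factors. \emph{Discrete Appl. Math.} 36, 1992.
\bibitem{LamPostnikov} T.~Lam, A.~Postnikov. Alcoved polytopes, I. \emph{Discrete Comput. Geom.} 38, 2007.
\bibitem{Lenstra} H.W.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.
\bibitem{MeijerSotirov} F.~de Meijer, R.~Sotirov. The quadratic cycle cover problem: special cases and efficient bounds. \emph{J. Comb. Optim.} 39, 2020. arXiv:1904.02914.
\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MurotaNote} K.~Murota. Note on multimodularity and L-convexity. \emph{Math. Oper. Res.} 30, 2005.
\bibitem{Orlin} J.B.~Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.} 41, 1993.
\bibitem{Propp} J.~Propp. Lattice structure for orientations of graphs. arXiv:math/0209005.
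\bibitem{ThapperZivny} J.~Thapper, S.~\v{Z}ivn\'y. The power of linear programming for valued CSPs. \emph{Proc. FOCS}, 2012.
\end{thebibliography}

\end{document}
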